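# Communication Rounds in Differentially Private Distributed Resource Allocation without Bounded Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many communication rounds $N$ agents need to allocate $m$ resources when their messages must be $\epsilon$-differentially private. We use the privacy model of Huo et al. (2025): costs are strongly convex, adjacent costs have uniformly close gradients, and no bound is placed on the gradients themselves. The local constraint sets are public and compact, and their interiors contain a feasible allocation. Messages and local computation are unrestricted, so one round would suffice without privacy.

We prove that with fewer than $m$ rounds the worst-case error stays above a constant, however large $\epsilon$ is. With more agents this barrier grows to $\Omega(m\log\min\{N,m\})$ rounds. Conversely, we construct an algorithm, with countably infinite messages, whose worst-case error after $(N-1)m$ rounds tends to zero as $\epsilon\to\infty$. The threshold is therefore exactly $m$ for two agents. The same algorithm handles consensus optimization in $m$ variables in $m$ rounds for every $N$, so allocation is strictly harder when $N$ and $m$ are large. For two agents and $\epsilon\le1$, we also determine the number of rounds needed to reach the error floor, asymptotically within a factor of $1.5$.

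## 1 Introduction

In distributed resource allocation (DRA), agents divide fixed totals of several resources so as to minimize the sum of their costs. Economic dispatch over $m$ periods is a typical case. The coordinating messages reveal information about the costs, which has motivated algorithms with differential privacy (DP) guarantees (Dwork et al., 2006). Han et al. (2017) and Hsu et al. (2016) rely on a coordinator, while Ding et al. (2021) and Wu et al. (2022) work on undirected networks without one.

Huo et al. (2025) treat directed networks. They pass to the dual, which is a distributed optimization (DO) problem in $m$ prices, and solve it by noisy gradient tracking. Like Huang et al. (2024), they bound only the difference between adjacent gradients. They name faster convergence as a direction for future work. Subsequent papers on private DO reduce the sensitivity (Xie et al., 2025) or save communication through local updates (Maithripala et al., 2026). These results leave open how few rounds could suffice. It is not even obvious that interaction is needed, since under a different adjacency Nozari et al. (2018) privatize each cost in a single step.

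Lower bounds on interaction are known in the local model of DP. Smith et al. (2017) study restricted oracles for convex learning. Dagan and Feldman (2020) show that noninteractive convex learning can require exponentially many users. Joseph et al. (2020) use pointer chasing to separate consecutive numbers of rounds. In those settings, enough users can compensate for missing rounds. We show that in the model of Huo et al. (2025), no finite privacy budget compensates for them. Table 1 gives a comparison.

**Table 1. Related results on privacy and interaction.**

| Work | Problem | Protected change | Result |
|---|---|---|---|
| Nozari et al. (2018) | DO | Cost, in a normed subspace of $L_2$ | One private release |
| Dagan and Feldman (2020) | Lipschitz convex learning | One sample | One round needs exponentially many users |
| Joseph et al. (2020) | Pointer chasing | One user's input | Each round can save exponentially many users |
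| Huo et al. (2025) | DRA | Gradient, in sup norm | Asymptotic convergence to a neighborhood |
| This paper | DRA | Gradient, in sup norm | Threshold of $m$ rounds for $N=2$, and $\Omega(m\log\min\{N,m\})$ in general |

For public compact constraint sets with an interior feasible allocation, the contributions are the following.

1) With fewer than
$$k_0=\max\Big\{m,\ (m-1)\big\lfloor\log_2\min\{m-1,\,N/2\}\big\rfloor\Big\}\tag{1}$$
rounds, the worst-case error over strongly convex costs is bounded below independently of $\epsilon$ (**Theorem 1**). Here $k_0=1$ if $m=1$. The logarithmic factor comes from using each price many times, at different scales.

2) With unrestricted messages and computation, $(N-1)m$ rounds give an exactly feasible allocation whose error vanishes as $\epsilon\to\infty$, uniformly over these costs (**Theorem 3**). This is optimal for two agents (**Corollary 1**). DO in $m$ variables needs only $m$ rounds, so the number of prices does not determine the round complexity of private DRA.

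3) For two agents and $\epsilon\le1$, reaching the error floor takes between $m\ln\ln(R/\rho)-O(1)$ and $1.5\,m\ln\ln(R/\rho)+O(1)$ rounds (**Theorem 2**, **Corollary 2**). Here $R$ is the diameter of the feasible set and $\rho$ is the scale of the floor. This lower bound already holds for costs with condition number three.

Section 2 states the problem. Section 3 constructs the hard instances, and Section 4 proves the lower bounds. Sections 5 and 6 present and analyze the algorithm. Section 7 concludes.

*Notations.* The Euclidean norm is $\|\cdot\|$, its unit ball is $\mathbb B$, and $w(c)$ is coordinate $c$ of $w$. For an ellipsoid $\mathcal E$, the set $s\mathcal E$ is its dilation about its center. We write $\|u\|_{C^1}=\max\{\sup|u|,\sup|u'|\}$. The symbols $W_1$, $\mathrm{TV}$ and $I$ denote Wasserstein distance, total variation distance and mutual information in nats. The Laplace distribution with scale $\theta$ is $\mathrm{Lap}(\theta)$.

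## 2 Preliminaries and Problem Statement

### 2.1 Resource Allocation over Networks

There are $N\ge2$ agents and $m$ resources, numbered $0,\dots,m-1$. The agents seek the solution $\mathbf w^*$ of
$$\min_{\mathbf w}\ \sum_{i=1}^N F_i(w_i)\quad\text{s.t.}\quad\sum_{i=1}^N w_i=d,\quad w_i\in\mathcal W_i.\tag{2}$$

**Assumption 1.** Each $F_i:\mathbb R^m\to\mathbb R$ is differentiable and $\mu$-strongly convex.

**Assumption 2.** The sets $\mathcal W_i$ are compact and convex. These sets, $d$ and $\mu$ are public.

**Assumption 3.** There are a feasible $\mathbf w^\circ$ and $r>0$ with $w_i^\circ+r\mathbb B\subseteq\mathcal W_i$ for every $i$.

We denote the diameter of the feasible set by $R$. Assumption 3 is used only for the lower bounds.

### 2.2 Communication Rounds and Information Flows

In each round of a *$k$-round algorithm*, all agents broadcast simultaneously. A message is a measurable function of the sender's cost, its independent random seed, and all earlier messages. It may take values in any standard Borel space. The observation $\mathcal O_j$ consists of any public randomness and all messages of the first $j$ rounds. Finally, agent $i$ computes a decision $\hat w_i$ from its cost, its seed and $\mathcal O_k$. Decisions are not observed and need not be feasible.

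An iteration on any directed graph is a special case of a round. Our lower bounds therefore apply to iteration counts on every network. Conversely, flooding simulates a round on a strongly connected network in a number of iterations equal to its diameter.

### 2.3 Differential Privacy

The following definitions are those of Huo et al. (2025), whose eavesdropper hears every message.

**Definition 1** ($\delta$-adjacency). Two problems satisfying Assumption 1 are $\delta$-adjacent if they differ only in the cost of one agent $i$, and $\|\nabla F_i-\nabla F_i'\|\le\delta$ on $\mathcal W_i$.

**Definition 2** ($\epsilon$-DP). An algorithm is $\epsilon$-DP if passing to a $\delta$-adjacent problem multiplies the probability of every event about $\mathcal O_k$ by at most $e^\epsilon$.

**Lemma 1.** Suppose that the gradients of $g$ agents each change by at most $\Delta$ on their constraint sets, and that Assumption 1 holds before and after. Under an $\epsilon$-DP algorithm, the probability of every event about $\mathcal O_k$ changes by a factor of at most $\exp(g\epsilon(1+\Delta/\delta))$.

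*Proof.* Interpolate linearly between the old and new costs, one agent at a time, in $\lceil\Delta/\delta\rceil$ steps each. Every intermediate cost satisfies Assumption 1. ∎

### 2.4 Problem Formulation

For fixed public data, define
$$\mathsf E_k=\inf\ \sup\ \mathbb E\|\hat{\mathbf w}-\mathbf w^*\|^2,\qquad \rho=\frac{\delta}{\mu\epsilon}.$$
The infimum is over $\epsilon$-DP $k$-round algorithms, and the supremum is over costs satisfying Assumption 1. We ask for the least number of rounds $k^*$ such that $\mathsf E_{k^*}\to0$ as $\epsilon\to\infty$. We also ask how many rounds give $\mathsf E_k=O(\rho^2)$.

## 3 Construction of Hard Problems

By translating and rescaling, which only changes $\delta$, we take $\mathbf w^\circ=0$, $d=0$ and $r=\mu=1$. Fix $B$ with $\mathcal W_i\subseteq B\mathbb B$ for all $i$.

The idea is visible with two agents and two resources:
$$F_1(w)=w(0)^2+K_0T_0\,w(0)+\tfrac{K_1}{2}w(1)^2,$$
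$$F_2(w)=\tfrac{K_0}{2}w(0)^2+w(1)^2+K_1T_1(w(0))\,w(1).$$
Here $T_0$ is a number, $T_1$ is a function, and $K_0\gg K_1\gg1$. Agent 1 sets the first price near $K_0T_0$, so agent 2 takes about $T_0$ of that resource. Agent 2 then sets the second price near $K_1T_1(T_0)$, so agent 1 should take about $T_1(T_0)$ of the second. In one round, agent 2 must describe $T_1$ without knowing where it will be evaluated. This is pointer chasing (Nisan and Wigderson, 1993).

### 3.1 Schedules

A price can carry a second pointer at a finer scale, provided that the agents who use the finer scale can subtract the first pointer themselves. The next definition records this requirement.

**Definition 3.** A *schedule of length $k+1$* consists of resources $c_0,\dots,c_k$ and, for each agent $i$ and resource $c$, a time
$$t_i(c)\in\{-1,k+1\}\cup\{j:c_j=c\}.$$
Agent $i$ *owns* $c$ if $t_i(c)=k+1$. It *reads* step $j$ if $t_i(c_j)=j$, and *holds* step $j$ if $t_i(c_j)>j$. We require that:

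1) each resource has exactly one owner;
2) an agent that holds step $j\ge1$ reads step $j-1$;
3) exactly one agent reads step $k$.

By condition 2), no agent holds two consecutive steps.

**Lemma 2.** There is a schedule of length at least $k_0$.

*Proof.* All times not specified below are $-1$. For length $m$, take $c_j=j$. Let agents 1 and 2 own the resources alternately, and let each read the steps whose resource the other owns.

Now suppose that $b=\lfloor\log_2\min\{m-1,N/2\}\rfloor\ge1$, and let $m'\in\{m-1,m\}$ be odd. Identify $m'$ resources with $\mathbb Z_{m'}$, and give any remaining resource an arbitrary owner. The schedule has $b$ phases of $m'$ steps:
$$c_{sm'+u}=2^su\pmod{m'},\qquad0\le s<b,\quad0\le u<m'.$$
Each phase visits each residue once. If step $j-1$ lies in phase $s$, then $c_j=c_{j-1}+2^s$, including at the boundary between phases.

We first define one *role* for each $z\in\mathbb Z_{m'}$. For $0<a<2^b$, let $\nu(a)$ be the exponent of $2$ in $a$, and put $\nu(0)=b$. Role $z$ owns $z$. For $0<a<2^b$, it reads the visit to $z-a$ in phase $\nu(a)$. These $2^b$ resources are distinct because $2^b\le m'$.

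Suppose that role $z$ holds step $j\ge1$. Then $c_j=z-a$ for some $0\le a<2^b$, and the phase $s$ of step $j-1$ is less than $\nu(a)$. Hence
$$c_{j-1}=z-(a+2^s),\qquad a+2^s<2^b,\qquad\nu(a+2^s)=s.$$
Thus the role reads step $j-1$. Exactly one role reads the last step, since only $a=2^{b-1}$ has $\nu(a)=b-1$.

Finally, cut $\mathbb Z_{m'}$ into arcs with lengths in $[2^b,2^{b+1})$, and give the $i$th role of every arc to agent $i$. This uses fewer than $2^{b+1}\le N$ agents. The roles of one agent are at cyclic distance at least $2^b$, so they involve disjoint resources. The resulting schedule has length $m'b\ge(m-1)b$. ∎

### 3.2 Cost Functions

Fix a schedule. Let $T_0$ be a constant, and let $T_1,\dots,T_k$ be $1$-periodic $C^2$ functions. We call them *tables*, and each will range over a finite set. Define the *pointers* by $y_{-1}=0$, $y_0=T_0$ and $y_j=T_j(y_{j-1})$. For weights $K_{-1},\dots,K_{k+1}\ge2$, set
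$$F_i(w)=\sum_c\frac{K_{t_i(c)}}2w(c)^2+\sum_{j\text{ held by }i}K_j\,T_j\big(w(c_{j-1})\big)\,w(c_j),\tag{3}$$
where the argument of $T_0$ is ignored.

The intended solution $\bar{\mathbf w}$ has $\bar w_i(c)=y_{t_i(c)}$ whenever $i$ does not own $c$. The owner takes the amount that balances resource $c$.

**Lemma 3.** Let $K_{k+1}=2$. For $t\le k$, let $K_t$ exceed a threshold depending only on $N,m,k,B$ and on the weights and table ranges with index greater than $t$. Then the functions (3) extend from $B\mathbb B$ to $1$-strongly convex $C^2$ functions on $\mathbb R^m$. If $\|\bar w_i\|\le1$ for all $i$, then $\|\mathbf w^*-\bar{\mathbf w}\|\le1/40$.

*Proof.* Let $D_i=\operatorname{diag}(K_{t_i(c)})$. If agent $i$ holds step $j\ge1$, coordinate $c_{j-1}$ has weight $K_{j-1}$ and differs from $c_j$. On $(B+1)\mathbb B$, this step contributes to $D_i^{-1/2}\nabla^2F_iD_i^{-1/2}$ entries of size at most
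$$\frac{K_j(B+1)\sup|T_j''|}{K_{j-1}}\qquad\text{and}\qquad\frac{K_j\sup|T_j'|}{\sqrt{K_{j-1}}}.$$
Large thresholds therefore give $\nabla^2F_i\succeq D_i/2$ there, so all eigenvalues are at least one. Outside $(B+1)\mathbb B$, the Hessian of (3) is $O(\|w\|)$. Adding a large fixed multiple of the convex function $(\|w\|-B)_+^3$ gives the extension.

Let $o(c)$ be the owner of $c$, and define prices and residuals by
$$p(c)=2\bar w_{o(c)}(c)+\sum_{j:c_j=c}K_jy_j,\qquad e_i=\nabla F_i(\bar w_i)-p.$$
By condition 2), every table in (3) is evaluated at its correct pointer when $w=\bar w_i$. Hence $e_{o(c)}(c)=0$. If $t=t_i(c)\le k$, then
$$e_i(c)=-2\bar w_{o(c)}(c)-\sum_{j>t:\,c_j=c}K_jy_j+K_{t+1}T_{t+1}'(y_t)\,\bar w_i(c_{t+1}),$$
where the last term is present only if $0\le t<k$ and $i$ holds step $t+1$. This is bounded in terms of data with index greater than $t$. Large thresholds thus make $\sum_ie_i^TD_i^{-1}e_i$ as small as desired.

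Put $\Delta_i=w_i^*-\bar w_i$. Since $\bar{\mathbf w}$ is feasible and $\sum_i\Delta_i=0$,
$$0\ge\sum_i\big(F_i(w_i^*)-F_i(\bar w_i)\big)\ge\sum_i\Big(e_i^T\Delta_i+\tfrac14\Delta_i^TD_i\Delta_i\Big).$$
Cauchy–Schwarz gives $\sum_i\|\Delta_i\|^2\le16\sum_ie_i^TD_i^{-1}e_i$. ∎

### 3.3 Tables That Cannot Be Released

We need a table whose value at a typical point stays unknown after any private message. Oscillation at a single scale does not achieve this. A table with $L$ independent cells has slope of order $L$, and a large $\epsilon$ then permits more than $L$ bits of information. We instead superpose many scales of small amplitude.

**Lemma 4.** For all $A,\sigma,\eta>0$, there is a random $1$-periodic $C^2$ function $T$ with finite range, with $\mathbb E\,T(y)^2\le4\sigma^2$ for all $y$, and with the following property. Suppose that a random variable $M$ satisfies
$$\mathbb P(M\in\cdot\mid T=u)\le e^{A(1+\|u-\tilde u\|_{C^1})}\,\mathbb P(M\in\cdot\mid T=\tilde u)\tag{4}$$
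for all possible $u,\tilde u$. Then
$$\int_0^1\mathbb E\,W_1\big(\mathrm{Law}(T(y)\mid M),\,\mathcal N(0,\sigma^2)\big)\,dy\le\eta.$$

*Proof.* See Appendix A.2. ∎

## 4 Lower Bound Analysis

### 4.1 Round Elimination

The next lemma follows the round elimination arguments of Nisan and Wigderson (1993) and Miltersen et al. (1998). It allows several agents to share a table.

**Lemma 5.** Let $T_0,\dots,T_k$ be independent tables with finite ranges, and let $y_0=T_0$ and $y_j=T_j(y_{j-1})$. Suppose that each agent's cost is determined by the tables it holds, and that no agent holds two consecutive tables. For a $k$-round algorithm, put
$$\mathcal H_j=(\mathcal O_j,(T_l)_{l\ne j}),\qquad\nu_j=\mathrm{Law}(y_j\mid\mathcal H_j),\qquad U_j=(T_l)_{l\ne j-1,j}.$$
For $j\ge1$, let $M_j$ consist of $U_j$, $\mathcal O_{j-1}$ and the round-$j$ messages of the holders of $T_j$. Then
$$\mathrm{Law}(y_{j-1}\mid M_j)=\nu_{j-1},\qquad\nu_j=\mathrm{Law}(T_j(y)\mid M_j)\big|_{y=y_{j-1}}.\tag{5}$$
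Given $\mathcal H_k$, the decision of an agent that does not hold $T_k$ is independent of $y_k$.

*Proof.* Condition on $U_j$. Let $P$ consist of $T_j$ and the seeds of its holders. Let $Q$ consist of $T_{j-1}$ and the other agents' seeds. These variables are independent. Given the earlier messages, each new message is a function of $P$ alone or of $Q$ alone. Conditioning on such a function preserves their independence and leaves the law of the other variable unchanged.

Given $(U_j,\mathcal O_{j-1})$, the remaining parts of both $M_j$ and $\mathcal H_{j-1}$ are functions of $P$. Thus $Q$ has the same law given either one. This proves the first identity, because $y_{j-1}$ is a function of $(U_j,Q)$.

Given $M_j$, the remaining part of $\mathcal H_j$ is a function of $Q$. Thus $P$ has the same law given $M_j$ or $\mathcal H_j$, which proves the second identity. The last claim follows from the independence of $P$ and $Q$ given $\mathcal H_k$, with $T_{-1}$ omitted if $k=0$. ∎

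### 4.2 A Barrier for Every Privacy Budget

**Theorem 1.** Under Assumptions 2 and 3, let $\epsilon,\delta>0$ and $k<k_0$. For every $\epsilon$-DP $k$-round algorithm, there are $C^2$ costs satisfying Assumption 1 for which
$$\mathbb P\big(\|\hat{\mathbf w}-\mathbf w^*\|\ge r/10\big)\ge1/2.$$
In particular, $\mathsf E_k\ge r^2/200$.

*Proof.* Use the normalization of Section 3. By Lemma 2, after adding silent rounds we may assume that there is a schedule of length exactly $k+1$. Set $\sigma_k=1/4$, set $\sigma_j=1/(80N(k+1))$ for $j<k$, and write $\gamma_j=\mathcal N(0,\sigma_j^2)$.

Changing $T_j$ from $u$ to $\tilde u$ changes each holder's gradient by at most $K_j(B+1)\|u-\tilde u\|_{C^1}$ on its constraint set. By Lemma 1 and the independence of the tables, $M_j$ will satisfy (4) with
$$A_j=N\epsilon\big(1+K_j(B+1)/\delta\big).$$
We may therefore choose the data in the order
$$K_{k+1},\ K_k,\ T_k,\ K_{k-1},\ T_{k-1},\ \dots,\ K_0,\ T_0,\ K_{-1}.$$
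The weights come from Lemma 3. For $j\ge1$, the distribution of $T_j$ comes from Lemma 4 with parameters $(A_j,\sigma_j,\eta_j)$. We take $T_0$ finitely valued, with $\mathbb ET_0^2\le4\sigma_0^2$ and $W_1(\mathrm{Law}(T_0),\gamma_0)\le\eta_0$. The numbers $\eta_j$ are specified next.

Let $L_j$ bound the Lipschitz constants of all values of $T_j$, and put $a_j=\mathbb E\,W_1(\nu_j,\gamma_j)$. The random function
$$\varphi_j(y)=W_1\big(\mathrm{Law}(T_j(y)\mid M_j),\gamma_j\big)$$
is $L_j$-Lipschitz and $1$-periodic. Let $C$ bound the densities of the $\gamma_j$ modulo one. By (5),
$$a_j=\mathbb E\int\varphi_j\,d\nu_{j-1}\le\mathbb E\int\varphi_j\,d\gamma_{j-1}+L_ja_{j-1}\le C\eta_j+L_ja_{j-1}.$$
Also $a_0\le\eta_0$. Each $\eta_j$ is chosen after $L_{j+1},\dots,L_k$, so $a_k$ can be made arbitrarily small.

Let $\hat y$ be the decision, in resource $c_k$, of the reader of step $k$. This agent does not hold $T_k$. By Lemma 5, we can couple $y_k$ with some $Z\sim\gamma_k$, independent of $\hat y$, so that $\mathbb E|y_k-Z|=a_k$. Now
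$$\mathbb P(|Z-\hat y|\le1/8)+\mathbb P(|Z|\ge3/4)<0.39.$$
For small $a_k$, the inequalities $|y_k-\hat y|>1/8$ and $|y_k|\le3/4$ thus both hold with probability at least $0.6$.

Since $\mathbb E|y_j|\le2\sigma_j$, Markov's inequality gives $N\sum_{j<k}|y_j|\le1/4$ with probability at least $0.9$. On the intersection of these events, condition 3) yields
$$\|\bar w_i\|\le|y_k|+N\sum_{j<k}|y_j|\le1\quad\text{for all }i.$$
Lemma 3 then shows that the reader's error exceeds $1/8-1/40=1/10$. This has probability at least $1/2$ on average over the tables, and hence for some fixed tables. ∎

**Remark 1.** The hard costs form a finite family that does not depend on the algorithm. Their gradients and condition numbers are extremely large and depend on $\epsilon$. Theorem 1 therefore rules out guarantees that are uniform in these quantities. The next theorem concerns well-conditioned costs.

### 4.3 Well-Conditioned Costs

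**Theorem 2.** There is an absolute constant $C_0$ with the following property. Under Assumptions 2 and 3, let $N=2$ and $\epsilon\le1$, and suppose that
$$s_k:=C_0^{-m}\rho\,(r/\rho)^{(m/(m+1))^k}\ge\rho.$$
For every $\epsilon$-DP $k$-round algorithm, there are costs with Hessian eigenvalues in $[\mu,3\mu]$ for which $\|\hat{\mathbf w}-\mathbf w^*\|\ge s_k$ with probability at least $1/4$.

*Proof.* See Appendix A.3. ∎

## 5 Algorithm Development

We solve a more general problem: minimize $h=\sum_{i=1}^Nh_i$ over a public convex body $\mathcal D_0\subset\mathbb R^n$ of diameter $R$. The $h_i$ are continuous, $h$ is $\mu$-strongly convex, and adjacency changes one $h_i$ by a $\delta$-Lipschitz function. Let $x^*$ be the minimizer and $h^*=h(x^*)$.

For DRA, $\mathcal D_0$ is the feasible set of (2) within its affine hull, and $h_i(\mathbf w)=F_i(w_i)$. Thus $n\le(N-1)m$, and the case $n=0$ is trivial. For DO in $m$ variables, $n\le m$.

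The algorithm shrinks a convex set around $x^*$ using function values, in the tradition of Nemirovski and Yudin (1983). Values are conveyed by noisy differences at dyadic scales, as in the tree mechanism (Dwork et al., 2010; Chan et al., 2011). Using all aspect ratios at once lets us exploit the low sensitivity of differences across thin directions.

Fix $\tau\in(0,1/2)$, and put $\alpha=\tau/(2n)$ and $C_1=n^2(1-2^{-\alpha/2})^{-n}$. A *pass* receives a convex body $\mathcal D$ and a number $X$ with $\operatorname{diam}\mathcal D\le\rho X$. Within the pass, lengths are measured in units of $\rho X$ and costs in units of $\mu\rho^2X^2$. Then $\operatorname{diam}\mathcal D\le1$, the function $h$ is $1$-strongly convex, and the adjacency constant is $\epsilon/X$. Set
$$\sigma=\frac{4NC_1\ln^2X}{X},\qquad v_{\min}=\sigma^{1-\tau}.$$

**Grids.** The pass maintains $\mathcal D$, a level $v$, and an ellipsoid $\mathcal E$ with semi-axes $a_1,\dots,a_n$. Let $\mathcal Q$ be the box circumscribed about $2n\mathcal E$ along these axes. For $\mathbf l\in\mathbb Z_{\ge0}^n$, cut axis $s$ of $\mathcal Q$ into $2^{l_s}$ equal parts. Let $\Gamma_{\mathbf l}$ be the set of the $2^{|\mathbf l|}$ cell centers, where $|\mathbf l|=\sum_sl_s$.

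**Links.** If $l_s\ge1$, a *link* $\lambda$ of type $(\mathbf l,s)$ joins a point $x\in\Gamma_{\mathbf l}$ to the center $x^-$ of its cell when $l_s$ is lowered by one. Its length is $|\lambda|=2na_s2^{-l_s}$. With $\Pi$ the Euclidean projection onto $\mathcal D$, write
$$\partial_\lambda g=g(\Pi x)-g(\Pi x^-).$$
The noise scale and tolerance of the link are
$$\theta_\lambda=C_1\frac{\ln X}{X}\,|\lambda|\,2^{(1+\alpha/2)|\mathbf l|},\qquad b_\lambda=\sigma|\lambda|\,2^{(1+\alpha)|\mathbf l|}.$$

Refining the axes one after another joins the center of $\mathcal Q$ to any point of $\Gamma_{\mathbf l}$ by a path of links. Let $e(\mathbf l)$ be the minimum of $3\sum b_\lambda$ along this path, over all orders of the axes. The tolerances along each axis form a geometric sequence with ratio $2^\alpha$. For every numbering of the axes, therefore,
$$e(\mathbf l)\le O(\sigma)\max_t\ a_t2^{-l_t}\,2^{(1+\alpha)(l_1+\dots+l_t)}.\tag{6}$$
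Here and through the proof of Theorem 3, implied constants depend only on $n,N,\tau$.

**Levels.** Given a convex estimate $\tilde h$, let
$$\mathcal S_u=\{x\in\mathcal D:\tilde h(x)\le\min_{\mathcal D}\tilde h+u\},$$
and let $\mathcal E_u$ be its John ellipsoid. Call $u>0$ *resolved* if there is an $\mathbf l$ with $e(\mathbf l)\le u/8$ such that $\Gamma_{\mathbf l}$ meets every translate of $\frac18\mathcal E_u$ contained in $\mathcal Q$. All large $u$ are resolved, because eventually $\mathcal S_u=\mathcal D$.

**Algorithm 1 (one pass).** Initialize $\mathcal E$ as the John ellipsoid of $\mathcal D$, and set $v=\infty$. Repeat at most $n$ times:

1. Each agent broadcasts $\partial_\lambda h_i+\mathrm{Lap}(\theta_\lambda)$ for every link, with independent noises. Let $z_\lambda$ be the sum of these reports.
2. In a fixed enumeration of the maxima of finitely many rational affine functions, find the first $\tilde h$ such that
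$$|\partial_\lambda\tilde h-z_\lambda|\le2b_\lambda\ \text{ for all }\lambda,\qquad\tilde h-\min_{\mathcal D}\tilde h\le3v\ \text{ on }\tfrac12\mathcal E.$$
Abort if there is none.
3. Let $v'$ be the least resolved level in $\{v_{\min},2v_{\min},4v_{\min},\dots\}$.
4. Replace $(\mathcal D,\mathcal E,v)$ by $(\mathcal D\cap2n\mathcal E_{v'},\,\mathcal E_{v'},\,v')$. Stop if $v'=v_{\min}$.

Return $\mathcal D$ if its diameter in the original units is at most $\rho X^{1/2+\tau}$. Otherwise, or after an abort, return a shrunken copy of the input body that lies inside it and meets this bound.

The full algorithm starts from $\mathcal D_0$ and $X_0=R/\rho$. It runs successive passes with $X_{j+1}=X_j^{1/2+\tau}$. It stops after $q$ passes or when $X_j$ is below a large constant $X_*=X_*(n,N,\tau)$, and outputs the centroid of the current body.

## 6 Convergence and Differential Privacy Analysis

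### 6.1 Progress in One Round

Call a round *good* if $|z_\lambda-\partial_\lambda h|\le b_\lambda$ for all links. We maintain the invariant
$$x^*\in\mathcal D,\qquad\mathcal E\subseteq\mathcal D\subseteq2n\mathcal E,\qquad h-h^*\le2v\ \text{ on }\tfrac12\mathcal E.\tag{7}$$

**Lemma 6.** If (7) holds before a good round, then the round does not abort and (7) holds afterwards.

*Proof.* The tolerances $b_\lambda$ have a positive infimum, and $h$ satisfies the conditions of step 2 with slack. Since $h$ is a uniform limit on $\mathcal D$ of the enumerated functions, $\tilde h$ exists.

Let $\Gamma$ be a grid that resolves $v'$, and put $g=\tilde h-\min_{\mathcal D}\tilde h$. Sum the bounds $|\partial_\lambda(h-\tilde h)|\le3b_\lambda$ along paths. After adding a constant to $h$, we obtain $|h-g|\le v'/8$ on $\Gamma\cap\mathcal D$.

Use affine coordinates in which $\mathcal E_{v'}=\mathbb B$, so that $\mathbb B\subseteq\mathcal S_{v'}\subseteq n\mathbb B$. Every ball of radius $1/8$ in $\mathcal D$ contains a grid point. We apply this three times.

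First, for each unit vector $z$, the ball $\frac78z+\frac18\mathbb B$ contains a grid point $x$ with $z^Tx\ge3/4$. Thus $\frac12\mathbb B\subseteq\operatorname{conv}(\Gamma\cap\mathbb B)$, and $h\le9v'/8$ on $\frac12\mathbb B$.

Second, if $\tilde x$ minimizes $g$, then $g\le v'/8$ on $\frac78\tilde x+\frac18\mathbb B$. Hence $h^*\le v'/4$.

Third, take a grid point $x$ in $\frac34x^*+\frac14(\frac12\mathbb B)$. Convexity gives
$$0\le g(x)\le\tfrac34h^*+\tfrac9{32}v'+\tfrac18v'<v'.$$
It follows that $h^*\ge-13v'/24$, so $h-h^*\le2v'$ on $\frac12\mathbb B$. It also follows that $\|x\|\le n$, so $\|x^*\|\le\frac43(n+\frac18)\le2n$. ∎

The level $v$ after the first round can be arbitrarily large. We therefore measure progress by comparing the thinness of $\mathcal E$ with $v$ on a logarithmic scale. Put
$$\Lambda_s=\log_2\frac1{a_s},\qquad V=\log_2\frac v\sigma,\qquad\Phi=\sum_{s=1}^n\frac{\Lambda_s}{\Lambda_s+V}.$$
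We have $\Lambda_s\ge1$ and $V\ge\tau\log_2(1/\sigma)$. Initially $\Phi=0$.

**Lemma 7.** Let $X\ge X_*$, with $X_*$ sufficiently large. If (7) holds before a good round and $v'>v_{\min}$, then the round increases $\Phi$ by at least $1-\alpha$.

*Proof.* The level $u=v'/2$ is not resolved. Write $\mathcal E_u$ as a translate of $L\mathbb B$, in coordinates along the axes of $\mathcal E$. Apply Gram–Schmidt to the rows of $L$, always choosing the row with the largest residual. After renumbering the axes, we may take $L$ lower triangular, with diagonal $\ell_1\ge\dots\ge\ell_n>0$ and $|L_{ts}|\le\ell_s$.

The matrix $L\operatorname{diag}(\ell)^{-1}$ is unit triangular with entries in $[-1,1]$, so it and its inverse have norm $O(1)$. Hence the $s$th largest semi-axis of $\mathcal E_u$ is $\Theta(\ell_s)$. The same holds for $\mathcal E_{v'}$, because $\mathcal S_u\subseteq\mathcal S_{v'}$ and $\mathcal S_{v'}$ lies in a twofold dilation of $\mathcal S_u$. Use primes for the new state, ordered so that $\Lambda_1'\le\dots\le\Lambda_n'$.

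Let $l_s$ be the least nonnegative integer for which the grid spacing $4na_s2^{-l_s}$ is at most $\ell_s/(4\sqrt n)$. Since $\mathcal E_u\subseteq\mathcal Q$, we have $\ell_s\le2na_s$. Therefore
$$\Lambda_s'=\Lambda_s+l_s+O(1).\tag{8}$$

The grid $\Gamma_{\mathbf l}$ meets every translate $x+\frac18L\mathbb B$ in $\mathcal Q$. Indeed, choose $z_1,z_2,\dots$ successively in $[-1/(8\sqrt n),1/(8\sqrt n)]$ so that each coordinate of $x+Lz$ falls on the grid. Because $u$ is not resolved, $e(\mathbf l)>u/8$. By (6) and (8), some $t$ satisfies
$$(1+\alpha)\sum_{s\le t}l_s\ge\Lambda_t'+V'-O(1).\tag{9}$$

We next show that
$$\Lambda_s'+V'\le\Lambda_s+V+O(1)\quad\text{for all }s.\tag{10}$$
This is trivial if $v=\infty$. Otherwise, step 2 and convexity show that $\mathcal S_u$ contains a translate of $\zeta\mathcal E$, where $\zeta=\frac12\min\{1,u/(3v)\}$. Since $\mathcal S_u\subseteq n\mathcal E_u$, the set $L\mathbb B$ contains the vector of length $\zeta a_s/n$ along axis $s$. Triangularity gives $\ell_s\ge\zeta a_s/n$, and hence
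$$l_s\le(V-V')_++O(1).$$
For large $X_*$, the number $V'$ is large, so (9) forces $V>V'$. Now (8) gives (10).

By (8) and (10),
$$\frac{\Lambda_s'}{\Lambda_s'+V'}-\frac{\Lambda_s}{\Lambda_s+V}\ge\frac{l_s}{\Lambda_s'+V'}-O(1/V').$$
Summing over $s$, and using the ordering of the $\Lambda_s'$ and (9), we obtain
$$\Phi'-\Phi\ge\frac{\sum_{s\le t}l_s}{\Lambda_t'+V'}-O(1/V')\ge\frac1{1+\alpha}-O(1/V')\ge1-\alpha.\qquad∎$$

### 6.2 Privacy and Accuracy

**Theorem 3.** Consider the general problem of Section 5, which includes (2) under Assumptions 1 and 2. For all $\epsilon,\delta>0$, $\tau\in(0,1/2)$ and $q\ge1$, the algorithm is $\epsilon$-DP and uses at most $qn$ rounds. Its output $\hat x$ is feasible and satisfies
$$\mathbb E\|\hat x-x^*\|^2\le\rho^2\Big(C+(R/\rho)^{2(1/2+\tau)^q}\Big),$$
where $C$ depends only on $n,N,\tau$.

*Proof.* *Privacy.* The links depend only on public data and earlier messages. Projection is nonexpansive, so adjacency changes $\partial_\lambda h_i$ by at most $\epsilon|\lambda|/X$. The Laplace privacy loss of a round is at most
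$$\sum_\lambda\frac{\epsilon|\lambda|}{X\theta_\lambda}\le\frac{\epsilon n}{C_1\ln X}\sum_{\mathbf l}2^{-\alpha|\mathbf l|/2}=\frac{\epsilon}{n\ln X}.$$
This bound holds for every finite set of reports, and extends to the whole sequence by the monotone class theorem. The numbers $\ln X_j$ decrease geometrically. Over the executed passes, for large $X_*$,
$$\sum_j\frac1{\ln X_j}\le\frac1{(1/2-\tau)\ln X_*}\le1.\tag{11}$$
Composition gives $\epsilon$-DP.

*One pass.* Suppose that the input contains $x^*$, so that (7) holds initially. A noise term exceeds $b_\lambda/N$ in magnitude with probability $\exp(-4\cdot2^{\alpha|\mathbf l|/2}\ln X)$. Summing over rounds, agents and links, the probability that some round is not good is $O(X^{-4})$. This is at most $X^{-3}$ for large $X_*$.

Assume that all rounds are good. By Lemma 6, (7) persists. If the pass stops with $v=v_{\min}$, strong convexity puts $\frac12\mathcal E$ within distance $2\sqrt{v_{\min}}$ of $x^*$. Then
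$$\operatorname{diam}\mathcal D\le16n\,\sigma^{(1-\tau)/2}.$$
Otherwise Lemma 7 applies $n$ times, and
$$\sum_s\frac{V}{\Lambda_s+V}=n-\Phi\le n\alpha=\frac\tau2.$$
Thus $\Lambda_s\ge V/\tau\ge\log_2(1/\sigma)$ for every $s$, and $\operatorname{diam}\mathcal D\le4n\sigma$. In both cases, for large $X_*$, the diameter in the original units is at most $\rho X^{1/2+\tau}$. The pass therefore returns a body containing $x^*$.

*All passes.* The bodies are nested. If $x^*$ is first lost in the pass with parameter $X_j$, the final error is at most $\rho X_j$. By (11), these events contribute at most $\rho^2\sum_jX_j^{-1}\le\rho^2$ to the mean squared error. If $x^*$ is never lost, the error is at most $\rho\max\{X_*,X_q\}$. Take $C=X_*^2+1$. ∎

**Corollary 1.** Under Assumptions 1–3,
$$k_0\le k^*\le(N-1)m.$$
In particular, $k^*=m$ when $N=2$. For DO in $m$ variables, as formulated in Section 5, the corresponding threshold is at most $m$ for every $N$. It is strictly smaller than the DRA threshold when $N\ge8$ and $m\ge5$.

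*Proof.* Theorem 1 gives the lower bound. With $q=1$, Theorem 3 gives error at most $C\rho^2+R^{1+2\tau}\rho^{1-2\tau}$, which vanishes as $\epsilon\to\infty$. For $N\ge8$ and $m\ge5$, (1) gives $k_0\ge2(m-1)>m$. ∎

**Corollary 2.** Under Assumptions 1–3, let $N=2$ and $\epsilon\le1$. Fix the public data and a sufficiently large constant $C'=C'(m)$. As $\rho\to0$, the least $k$ with $\mathsf E_k\le C'\rho^2$ satisfies
$$m\ln\ln(R/\rho)-O(1)\le k\le1.5\,m\ln\ln(R/\rho)+O(1).$$

*Proof.* By Theorem 2, such a $k$ has $(r/\rho)^{(m/(m+1))^k}=O(1)$. The lower bound follows from $(m/(m+1))^k\ge e^{-k/m}$. For the upper bound, apply Theorem 3 with $\tau=0.01$ and $q=\lceil1.5\ln\ln(R/\rho)\rceil$, noting that $0.51^{1.5}<1/e$. ∎

**Remark 2.** In this setting, $\rho^2$ is the order of the error floor, by the usual two-point argument. Give both agents the cost $\frac\mu2\|w-w_i^\circ\|^2$, and add $\pm\frac{\mu\rho}2w(0)$ to the first. For $\rho\le r$, the two optimal decisions of agent 2 are $\rho/2$ apart. By Lemma 1, the observation laws agree within a factor $e^2$. Hence $\mathsf E_k=\Omega(\rho^2)$ for every $k$.

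## 7 Conclusion and Future Work

Without a gradient bound, private resource allocation requires an amount of interaction that no finite privacy budget can replace. Under Assumptions 1–3, this amount is exactly $m$ rounds for two agents and at least of order $m\log m$ for $m\ge2$ agents.

For $N\ge3$, we have not closed the gap between $k_0$ and $(N-1)m$. The algorithm establishes attainability only: it sends countably many numbers, uses unbounded computation, and has constants that grow rapidly with the dimension. A practical version remains to be found, as does the exact dependence of the round complexity on a given finite gradient bound.

## A Appendix

### A.1 Preliminary Facts

*Information.* If the conditional laws of $M$ given $Z$ agree within a factor $e^a$, then $I(Z;M)\le a$. If the components of $Z$ are independent, then $\sum_sI(Z_s;M)\le I(Z;M)$. Pinsker's inequality states that $\mathrm{TV}^2\le\mathrm{KL}/2$. The use of such bounds for private protocols goes back to McGregor et al. (2010).

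*Martingale central limit theorem* (Hall and Heyde, 1980, Corollary 3.1 and the following remarks). Consider a triangular array of martingale differences whose entries are bounded by deterministic numbers tending to zero. If the row sums of conditional variances converge in probability to a constant $s^2$, then the row sums converge in law to $\mathcal N(0,s^2)$.

*John's theorem* (John, 1948). The ellipsoid $\mathcal E$ of largest volume in a convex body $\mathcal S\subset\mathbb R^n$, called its John ellipsoid, satisfies $\mathcal E\subseteq\mathcal S\subseteq n\mathcal E$.

### A.2 Proof of Lemma 4

The table is a lacunary series, which is nearly Gaussian at a random point, as in Salem and Zygmund (1947). We control its conditional law through two conditionally independent copies, a device of Hoeffding (1952).

Let $J\ge7$, $\psi(y)=\sin^3(2\pi y)$ and $a=\sigma\sqrt{16/(5J)}$. For $l=1,\dots,J$, divide $[0,1)$ into $J^{l-1}$ equal cells. Attach an independent uniform sign to every cell, and let $\xi_l(y)$ be the sign at $y$ modulo one. Define
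$$T(y)=a\sum_{l=1}^J\xi_l(y)\,\psi(J^{l-1}y).$$
This function is $C^2$, since $\psi,\psi',\psi''$ vanish at integers. Also $\mathbb E\,T(y)^2\le a^2J\le4\sigma^2$.

It suffices to show that the integral in the lemma tends to zero along every sequence $J\to\infty$ with variables $M=M_J$ satisfying (4). We may assume that $M$ depends on the signs only through $T$.

**i) Most signs remain unknown.** Changing any of the signs at level $l$ changes $T$ by at most $40aJ^{l-1}$ in $C^1$ norm. Averaging (4) over the finer levels gives
$$I(\xi_l;M\mid\xi_{<l})\le A(1+40aJ^{l-1}).$$
There are $J^{l-1}$ independent signs at this level, so Pinsker's inequality yields
$$\beta_l:=\int_0^1\mathbb E\Big[\mathbb E[\xi_l(y)\mid M,\xi_{<l}]^2\Big]dy\le2A(J^{1-l}+40a).$$

**ii) Two copies are nearly orthogonal.** Given $M$, draw an independent copy $\tilde\xi$ of the signs, and let $\tilde T$ be its table. Let $Y$ be uniform on $[0,1)$ and independent of everything else. Put
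$$S=\frac1J\sum_l\xi_l(Y)\tilde\xi_l(Y).$$
For $l'<l$, the expected product of the summands with indices $l'$ and $l$ equals
$$\int_0^1\mathbb E\Big[\mathbb E[\xi_{l'}(y)\xi_l(y)\mid M]^2\Big]dy,$$
which is at most $\beta_l$ by Jensen's inequality. Hence $\mathbb ES^2\le J^{-1}(1+2\sum_l\beta_l)\to0$.

**iii) The copies become independent Gaussians.** Let $d_1,d_2,\dots$ be the base-$J$ digits of $Y$. Since $\psi(J^{l-1}Y)=\psi(d_l/J)+O(1/J)$, for fixed reals $s,\tilde s$ we have
$$sT(Y)+\tilde s\tilde T(Y)=\sum_{l=1}^Ja\big(s\xi_l(Y)+\tilde s\tilde\xi_l(Y)\big)\psi(d_l/J)+O(a).$$
The coefficient of $\psi(d_l/J)$ is determined by the signs and $d_1,\dots,d_{l-1}$. The variable $\psi(d_l/J)$ is independent of these. It has mean zero and variance $5/16$, because $\psi$ and $\psi^2$ are trigonometric polynomials of degree less than $J$.

The summands are thus martingale differences of size $O(a)$. Their conditional variances sum to $\sigma^2(s^2+\tilde s^2+2s\tilde sS)$. By the martingale central limit theorem and the Cramér–Wold device, $(T(Y),\tilde T(Y))$ converges in law to two independent $\mathcal N(0,\sigma^2)$ variables.

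**iv) The conditional law converges.** Let $G$ be the distribution function of $\mathcal N(0,\sigma^2)$, and put $G_J(z)=\mathbb P(T(Y)\le z\mid M,Y)$. By iii),
$$\mathbb EG_J(z)\to G(z),\qquad\mathbb EG_J(z)^2=\mathbb P\big(T(Y)\le z,\ \tilde T(Y)\le z\big)\to G(z)^2.$$
Thus $\mathbb E|G_J(z)-G(z)|\to0$ for each $z$. Chebyshev's inequality bounds this quantity by $\min\{1,5\sigma^2/z^2\}$. The integral in the lemma equals $\int_{\mathbb R}\mathbb E|G_J(z)-G(z)|\,dz$, and it tends to zero by dominated convergence. ∎

### A.3 Proof of Theorem 2

Take $\mathbf w^\circ=0$ and $\mu=1$. Fix a smooth radial function $\chi$ equal to one on $\frac14\mathbb B$ and zero outside $\frac12\mathbb B$. There is an absolute constant $\kappa\le1/8$ such that, whenever $\|\xi\|\le\kappa s$, the function $x\mapsto\xi^Tx\,\chi(x/s)$ has gradient norm at most $s/8$ and Hessian norm at most $1/8$.

**i) Scales.** Put $\vartheta=m/(m+1)$ and $r_0=r$, and define
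$$r_j^{m+1}=\rho\,(\kappa r_{j-1})^m\,4^{j-k-3},\qquad1\le j\le k.\tag{12}$$
Taking logarithms and summing the geometric series gives
$$\ln(r_k/\rho)\ge\vartheta^k\ln(r/\rho)+m\ln\kappa-(m+3)\ln4.$$
With $C_0=256/\kappa^2$, it follows that $\kappa r_k\ge s_k\ge\rho$. If $r_j\ge\rho$, then (12) implies $r_j\le\kappa r_{j-1}$. By backward induction, both inequalities hold for every $j\ge1$.

**ii) Costs.** For $j<k$, let $S_j$ be a maximal $r_{j+1}$-separated subset of $\kappa r_j\mathbb B$. Comparing volumes gives $|S_j|\ge(\kappa r_j/r_{j+1})^m$. Let $S_k$ consist of two opposite vectors of length $\kappa r_k$.

Draw $T_0$ uniformly from $S_0$. For $j\ge1$ and $y\in S_0+\dots+S_{j-1}$, draw $\xi_{j,y}$ independently and uniformly from $S_j$, and set $T_j(y)=y+\xi_{j,y}$. Define
$$u_0(x)=T_0^Tx,\qquad u_j(x)=\sum_y\xi_{j,y}^T(x-y)\,\chi\Big(\frac{x-y}{r_j}\Big),$$
$$F_1(x)=\|x\|^2-4\sum_{j\text{ even}}u_j(x),\qquad F_2(-x)=\|x\|^2-4\sum_{j\text{ odd}}u_j(x).$$

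For $j\ge1$, each bump at level $j+1$ is supported where its parent at level $j$ is affine, because $\kappa r_j+r_{j+1}/2<r_j/4$. Bumps at the same level have supports with disjoint interiors. At each point, therefore, at most one bump has a nonzero Hessian. Both costs have Hessian eigenvalues in $[1,3]$.

The last pointer satisfies $\|y_k\|\le r$ and $\|y_k-y_{j-1}\|<r_j/4$ for all $j\ge1$. Hence $\sum_j\nabla u_j(y_k)=y_k$, and $\mathbf w^*=(y_k,-y_k)$.

**iii) Information.** Changing $T_j$ changes one gradient by at most $r_j$. For every value of $U_j$, Lemma 1 therefore bounds the mutual information between $T_j$ and $M_j$ by $\epsilon+r_j/\rho\le2r_j/\rho$.

Put $y_{-1}=0$ and
$$a_j=\mathbb E\,\mathrm{TV}\big(\nu_j,\mathrm{Unif}(y_{j-1}+S_j)\big),\qquad\varphi_j(y)=\mathrm{TV}\big(\mathrm{Law}(\xi_{j,y}\mid M_j),\mathrm{Unif}(S_j)\big).$$
Note that $U_j$ determines $y_{j-2}$, and that $0\le\varphi_j\le1$. By (5), the facts in Appendix A.1, and (12),
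$$a_j\le a_{j-1}+\mathbb E\frac1{|S_{j-1}|}\sum_{y\in y_{j-2}+S_{j-1}}\varphi_j(y)\le a_{j-1}+\sqrt{\frac{r_j}{\rho|S_{j-1}|}}\le a_{j-1}+2^{j-k-3}.$$
Since $a_0=0$, we obtain $a_k\le1/4$.

Given $\mathcal H_k$, the two possible values of $y_k$ are $2\kappa r_k$ apart. By Lemma 5, the agent that does not hold $T_k$ errs by at least $\kappa r_k\ge s_k$ with probability at least $1/2-a_k\ge1/4$. The same bound then holds for some fixed choice of the tables. ∎
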